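\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\hd}{\mathsf{h}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\hl}{\tfrac12\log}

\begin{document}

\title{Secrecy Capacity Region of the Two-User Gaussian Multiple Access Wiretap Channel to Within a Constant Gap When Feedback Resolves the Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the two-user Gaussian multiple access wiretap channel (MAC-WT) in which the legitimate receiver's output returns to both transmitters with finite precision, either through a uniform quantizer or with additive Gaussian noise. The gains are fixed and known, the noises are independent, and the feedback is hidden from the eavesdropper. The quantizer step, or the standard deviation of the feedback noise, is the same on both links and is at most the standard deviation of the receiver's noise. Under these assumptions we determine the secrecy capacity region to within 17 bits per user for quantized feedback and 20 bits per user for noisy feedback, for all gains and powers. The approximating region is an explicit polygon. The inner bound uses the feedback for cooperation, for key generation, for joint jamming, and for relaying to the receiver what the eavesdropper has already heard. The outer bound shows that the transmitters' share of the key competes with their messages for the receiver's capacity. For every nonsingular gain matrix with nonzero entries, feedback of precision $P^{-\alpha/2}$, $\alpha\ge0$, gives exactly $\min\{1,2(1+\alpha)/3\}$ secure degrees of freedom in total. We also exhibit a fixed channel on which feedback at the noise level increases the secrecy sum capacity without bound as the power $P$ grows.
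\end{abstract}

\begin{IEEEkeywords}
Multiple-access wiretap channel, quantized feedback, noisy feedback, secrecy capacity region, constant gap.
\end{IEEEkeywords}

\section{Introduction}\label{secI}

Wyner \cite{Wy} and Csisz\'ar and K\"orner \cite{CK} determined how fast one transmitter can send to a legitimate receiver while keeping an eavesdropper ignorant of the message. Private feedback changes the answer, because a fed-back output is a common secret from which a key can be extracted. For the physically degraded wiretap channel $X\to Y\to Z$, Ahlswede and Cai \cite{AC} obtained the secrecy capacity
\[
\max_{p(x)}\min\{I(X;Y),\,H(Y|Z)\}.
\]
Rate-limited and generalized feedback are treated in \cite{AFJK} and \cite{BPS}.

In a multiple access channel, feedback also lets independent transmitters cooperate \cite{CL,Oz}. Both effects are present in the multiple access wiretap channel (MAC-WT) \cite{TY}. Tang et al. \cite{Tang} derived decode-and-forward secrecy rates for this channel under generalized feedback. For noiseless feedback, Dai and Ma \cite{DM} combined cooperation with key generation into a hybrid inner bound, and they gave the Sato-type outer bound $R_1+R_2\le H(Y|Z)$. These bounds leave open how much secrecy the feedback really provides.

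For the Gaussian channel the answer depends on the precision of the feedback, and two extremes have been studied. Exact feedback of a real number carries an unlimited key. The feedback schemes of Schalkwijk--Kailath and of Ozarow are then secure by themselves \cite{GBP,DLLMS}, and for one transmitter the secrecy rate with quantized feedback approaches the channel capacity as the quantization noise vanishes \cite{LLPS}. At the other extreme there is no feedback. Here Xie and Ulukus \cite{XU1,XU2} found the secure degrees of freedom region for almost all gains, with a total of $2/3$ for two users. Unequal link strengths are considered in \cite{FW,CG}, and common randomness at the transmitters in \cite{LC}. The schemes in \cite{XU1,XU2} rely on real interference alignment and are sensitive to the arithmetic of the gains. Between the two extremes lies feedback of finite precision. It is implicit in the Gaussian example of \cite{DM}, whose key rate $\hl(2\pi e\sigma_1^2)$ is approximately the entropy of the receiver's noise after quantization with unit step.

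In this paper we determine the secrecy capacity region of the two-user Gaussian MAC-WT to within an absolute constant, for quantized or noisy feedback that resolves the receiver's noise level. The constant does not depend on the gains, the powers or the precision, and no set of gains is excluded. This is an approximation of the kind that Suh and Tse \cite{ST} obtained for the interference channel with feedback. To our knowledge, none was available for the MAC-WT with general gains and finite-precision feedback. Both a new inner bound and a new outer bound are needed, since the Gaussian evaluations of the two bounds of \cite{DM} can each miss the capacity by an unbounded amount.

Section \ref{secII} gives the model and the two bounds. Section \ref{secIII} applies them to Gaussian examples, and Section \ref{secIV} concludes. The bounds are proved in the appendices.

\section{Model description and the main result}\label{secII}

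\emph{Basic notations:} Logarithms have base 2, and $[x]^+=\max\{x,0\}$. Entropy is written $H(\cdot)$, differential entropy is written $\hd(\cdot)$, and $\hd_0=\hl(2\pi e)$. For $k\in\{1,2\}$ we put $\bar k=3-k$.

\emph{Definitions of the model:} At time $i$ the receiver and the eavesdropper observe
\begin{equation}\label{model}
Y_i=h_1X_{1,i}+h_2X_{2,i}+N_{1,i},\qquad Z_i=g_1X_{1,i}+g_2X_{2,i}+N_{2,i}.
\end{equation}
The real gain vectors $\bh=(h_1,h_2)^T$ and $\bg=(g_1,g_2)^T$ are known to all parties. All noises are independent $\mathcal N(0,1)$ variables, and the inputs satisfy $\frac1N\sum_{i=1}^N E[X_{k,i}^2]\le1$. Other powers and noise variances are absorbed into the gains.

Fix a precision $0<\Delta\le1$. After time $i$, transmitter $k$ observes $F_{k,i}$. We consider two kinds of feedback:
\[
\text{quantized: } F_{1,i}=F_{2,i}=\lfloor Y_i/\Delta\rfloor,
\qquad
\text{noisy: } F_{k,i}=Y_i+\Delta N'_{k,i},
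\]
where the $N'_{k,i}$ are further independent $\mathcal N(0,1)$ variables. The eavesdropper observes only $Z^N$.

The messages $W_1,W_2$ are independent and uniform. The input $X_{k,i}$ is a function of $W_k$, of $F_k^{i-1}$, and of the private randomness of transmitter $k$. No secret is shared in advance. The receiver estimates $(W_1,W_2)$ from $Y^N$. A pair $(R_1,R_2)$ is achievable if there are codes with $N\to\infty$ whose rates are asymptotically at least $R_1$ and $R_2$, whose error probability tends to zero, and for which
\begin{equation}\label{weak}
\tfrac1N I(W_1,W_2;Z^N)\to0 .
\end{equation}
The secrecy capacity region $\mathcal C_s$ is the set of achievable pairs. It is closed.

To state the bounds, let
\[
\gamma_k=1+h_k^2,\quad C_k=\hl\gamma_k,\quad C=\max\{C_1,C_2\},\quad
\delta=h_1g_2-h_2g_1,\quad \kappa=\hl\frac{2\pi e}{\Delta^2},
\]
and
\begin{equation}\label{phi}
\phi(v_1,v_2)=\hl\left(1+\frac{h_1^2v_1+h_2^2v_2+\delta^2v_1v_2}{1+g_1^2v_1+g_2^2v_2}\right).
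\end{equation}
This is $I(X_1,X_2;Y|Z)$ for independent Gaussian inputs of variances $v_1$ and $v_2$. Put
\[
S_0=\phi(1,1),\qquad S_1=\phi(1,1/\gamma_2),\qquad S_2=\phi(1/\gamma_1,1).
\]
In $S_k$, transmitter $k$ uses full power and the other one jams at the receiver's noise level. Let $\mathcal R$ be the set of pairs $R_1,R_2\ge0$ with
\begin{equation}\label{region}
\begin{aligned}
&R_1\le C_1,\qquad R_2\le C_2,\qquad R_1+R_2\le C,\\
&R_1+R_2\le\kappa+\min\{S_0,\ S_1+C_2,\ S_2+C_1\},\\
&2R_1+R_2\le\kappa+S_1+C,\\
&R_1+2R_2\le\kappa+S_2+C .
\end{aligned}
\end{equation}
Finally, let $\rho=0$ for quantized feedback and $\rho=3.1$ for noisy feedback.

\begin{theorem}[Inner bound]\label{T1}
For all $\bh,\bg$, all $0<\Delta\le1$, and either kind of feedback,
\[
(R_1,R_2)\in\mathcal R\ \Longrightarrow\
\big([R_1-14.25-\rho]^+,\ [R_2-14.25-\rho]^+\big)\in\mathcal C_s .
\]
\end{theorem}

\begin{IEEEproof}
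The main steps are as follows.
\begin{itemize}
\item It suffices to construct an ordinary reliable code whose feedback sequence has a large entropy given $Z^N$. That entropy is hashed into a key for later transmissions, as in \cite{AC,DM}.
\item The transmitters decode each other's messages \cite{CL,Tang}. They then resolve the receiver's remaining uncertainty with a joint signal that is weak at the eavesdropper.
\item Transmitter 2 passes a random seed to transmitter 1, under noise sent by transmitter 1. In the next block the seed drives artificial noise \cite{GN} in the receiver's null space. The feedback thus creates the kind of common randomness that is assumed in \cite{LC}.
\item The strongest layer at the receiver cannot always be hidden from the eavesdropper. It therefore carries a hash of what she heard in the previous block. This tells her almost nothing new, but gives the receiver a second observation of the inputs. The step adapts hash-and-forward relaying \cite{Kim} and the retransmission of overheard signals \cite{MAT}.
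\end{itemize}
One choice of Gaussian layers covers all gains. The complete proof is in Appendix \ref{appA}.
\end{IEEEproof}

\begin{remark}\label{R1}
A toy channel shows how keys and cooperation work together. Over a finite field let $Y=X_1+X_2$ and $Z=X_1+gX_2$ with $g\notin\{0,1\}$. In a first use the inputs are independent and uniform, so $K=Y$ is independent of $Z$. In a second use the inputs are $(W_1+K,W_2)$, and each transmitter learns the other's symbol. In a third use they are $(-gW_2,W_2)$, which gives $Z=0$ and $Y=(1-g)W_2$. Two symbols are delivered in perfect secrecy in three uses.
\end{remark}

\begin{theorem}[Outer bound]\label{T2}
For all $\bh,\bg$, all $0<\Delta\le1$, and either kind of feedback,
\[
(R_1,R_2)\in\mathcal C_s\ \Longrightarrow\
\big([R_1-2.65]^+,\ [R_2-2.65]^+\big)\in\mathcal R .
\]
\end{theorem}

\begin{IEEEproof}
Up to a constant, we bound $R_1+R_2$ by $\kappa+S_1$ plus the rate at which transmitter 2 puts new randomness into $Y^N$. That rate competes with $R_1$ at the receiver. This extends to interactive encoders the secrecy-penalty and role-of-a-helper arguments of \cite{XU1}, which use independent inputs. The dependence created by feedback is handled in the spirit of dependence balance \cite{HW,GK}. The complete proof is in Appendix \ref{appB}.
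\end{IEEEproof}

\begin{remark}
Theorems \ref{T1} and \ref{T2} determine $\mathcal C_s$ to within 17 bits per user for quantized feedback, and to within 20 bits per user for noisy feedback. The constants have not been optimized. The codes of Theorem \ref{T1} also make the messages asymptotically independent of $Z^N$ in total variation.
\end{remark}

\section{Gaussian examples}\label{secIII}

\subsection{Secure degrees of freedom and feedback precision}

Let $\bh=\sqrt P\,\bar\bh$ and $\bg=\sqrt P\,\bar\bg$ for fixed $\bar\bh,\bar\bg$. The secure degrees of freedom region consists of the limits $(d_1,d_2)$ of $(R_1,R_2)/(\hl P)$ over achievable pairs as $P\to\infty$.

\begin{theorem}\label{T3}
Suppose that the four entries of $\bar\bh,\bar\bg$ are nonzero and $\bar h_1\bar g_2\ne\bar h_2\bar g_1$. Let $\Delta=P^{-\alpha/2}$ with $\alpha\ge0$. For either kind of feedback, the secure degrees of freedom region is
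\[
\{d_1,d_2\ge0:\ d_1+d_2\le1,\quad 2d_1+d_2\le1+\alpha,\quad d_1+2d_2\le1+\alpha\}.
\]
In particular, the largest value of $d_1+d_2$ is $\min\{1,2(1+\alpha)/3\}$.
\end{theorem}

\begin{IEEEproof}
Each of $C_1,C_2,C,S_0$ equals $\hl P+O(1)$. Also $S_1,S_2=O(1)$ and $\kappa=\frac\alpha2\log P+O(1)$. Substitute these into (\ref{region}) and apply Theorems \ref{T1} and \ref{T2}.
\end{IEEEproof}

Thus secrecy costs nothing in total degrees of freedom exactly when $\alpha\ge1/2$, and nothing anywhere in the region exactly when $\alpha\ge1$.

\begin{remark}
On these channels the Sato-type bound of \cite{DM}, applied to the quantized output, gives $d_1+d_2\le1+\alpha$. Now evaluate the hybrid inner bound of \cite{DM} with jointly Gaussian $(U,X_1,X_2)$ and key rate $\kappa$. If $a=\max_kI(X_k;Y|X_{\bar k},U)$, then $I(X_1,X_2;Z)\ge a-O(1)$. The sum rate is therefore at most $\min\{2a,C\}-a+\kappa+O(1)$, which gives at most $1/2+\alpha$ degrees of freedom. For $\alpha<1/2$ the true value lies strictly between the two.
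\end{remark}

\subsection{An unbounded gain from feedback at the noise level}

For $\alpha=0$, the region in Theorem \ref{T3} is the one found in \cite{XU2} without feedback for almost all gains. With feedback it holds for all gains allowed in the theorem. Without feedback it does not.

\begin{theorem}\label{T4}
Let $\bh=\sqrt P(1,1)^T$ and $\bg=\sqrt P(1,-1)^T$. With either kind of feedback and $\Delta=1$, the secrecy sum capacity is $\frac13\log P+O(1)$ as $P\to\infty$. Without feedback it is at most $\frac3{10}\log(1+2P)+\frac35$.
\end{theorem}

\begin{IEEEproof}
The first claim follows from Theorems \ref{T1} and \ref{T2} as above. For the second, put
\[
B_1=\sqrt PX_1^N+\tfrac12(N_1^N+N_2^N),\qquad
B_2=\sqrt PX_2^N+\tfrac12(N_1^N-N_2^N).
\]
Without feedback these vectors are independent, $Y^N=B_1+B_2$ and $Z^N=B_1-B_2$. Let $R=R_1+R_2$ and $\beta=\hd(B_1)+\hd(B_2)$, and omit $o(N)$ terms. Fano's inequality gives $NR_k\le I(B_k;Y^N)=\hd(Y^N)-\hd(B_{\bar k})$, so $\beta\le2\hd(Y^N)-NR$. Together with (\ref{weak}), Fano's inequality also gives
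\[
NR\le I(X_1^N,X_2^N;Y^N|Z^N)=\beta+N-\hd(Z^N)-N\hd_0 .
\]
The sum-difference inequality for independent random vectors \cite{Ru,MK} states that
$\hd(B_1+B_2)\le3\hd(B_1-B_2)-\hd(B_1)-\hd(B_2)$.
Hence $\hd(Z^N)\ge(\hd(Y^N)+\beta)/3$. Combining the three bounds,
\[
\tfrac53NR\le\hd(Y^N)-N\hd_0+N\le N\big(\hl(1+2P)+1\big),
\]
which is the second claim.
\end{IEEEproof}

\subsection{Parallel gain vectors}

The example in \cite{DM} has $Y=X_1+X_2+N_1$ and $Z=X_1+X_2+N_2$, with independent noises of variances $\sigma_1^2$ and $\sigma_2^2$. Take equal powers $P$ and a quantizer step $\Delta_0\le\sigma_1$. In our normalization, $\delta=0$ and $\Delta=\Delta_0/\sigma_1$. From (\ref{phi}), $S_1=S_2\ge S_0-\frac12$. So within a constant the secrecy capacity region is $R_1+R_2\le\min\{C,\kappa+S_0\}$, and
\[
\lim_{P\to\infty}(\kappa+S_0)=\hl\frac{2\pi e(\sigma_1^2+\sigma_2^2)}{\Delta_0^2}.
\]
The saturation at high power that \cite{DM} found for its inner bound is therefore shared by the capacity when the precision is fixed. Theorem \ref{T3} shows that it disappears when the gain vectors are perturbed so as not to be parallel.

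\section{Conclusions}\label{secIV}

When the feedback resolves the receiver's noise level, the polygon (\ref{region}) approximates the secrecy capacity region of the two-user Gaussian MAC-WT uniformly in all parameters. Within the constant gap, precision at the noise level already supports all useful cooperation, and finer precision acts only through the key rate $\kappa$. We have not determined the region exactly. Feedback coarser than the noise, and more than two transmitters, are not covered.

\appendices

\section{Proof of Theorem \ref{T1}}\label{appA}

Let $\psi(s)=\hl\big(2\pi e(s^2+s+\frac13)\big)$ and $\eta=\hl\frac73<0.62$. Since $\Delta\le1$, we have $\psi(1/\Delta)\le\kappa+\eta$.

\begin{lemma}\label{L1}
Let $O$ be any random variable.
(a) For a random vector $\xi^N$ with finite conditional differential entropy, $H(\lfloor\xi^N\rfloor|O)\ge\hd(\xi^N|O)$.
(b) If $E(\xi-\zeta)^2\le s^2$ for some function $\zeta$ of $O$, then $H(\lfloor\xi\rfloor|O)\le\psi(s)$.
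\end{lemma}

\begin{IEEEproof}
Given its integer part, $\xi^N$ lies in a unit cube, which gives (a). For (b), let $\omega$ be independent and uniform on $[0,1)$. Then $H(\lfloor\xi\rfloor|O)=\hd(\lfloor\xi\rfloor+\omega|O)$, and $E(\lfloor\xi\rfloor+\omega-\zeta)^2\le(s+\frac12)^2+\frac1{12}$.
\end{IEEEproof}

\subsection{From equivocation of the feedback to secrecy}

Let $\Phi_{k,i}=F_{k,i}$ for quantized feedback, and $\Phi_{k,i}=\lfloor F_{k,i}/\Delta\rfloor$ for noisy feedback. A sequence of \emph{inner codes} with rates $(T_1,T_2)$ is a sequence of feedback codes with $N\to\infty$ and the following properties.
\begin{itemize}
\item Message $k$ is a uniform string of $\ell_k$ bits, and $\ell_k/N\to T_k$.
\item The power constraints hold for every realization.
\item With error probability tending to zero, the receiver decodes both messages and each transmitter decodes the other's message.
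\end{itemize}
No secrecy is required of an inner code.

\begin{lemma}\label{L2}
Let $R_k>0$ and $R_{\bar k}\ge0$. Suppose that there are inner codes with $T_k\ge R_k+\rho$, $T_{\bar k}\ge R_{\bar k}$ and
\[
\liminf\tfrac1NH(\Phi_k^N|Z^N)\ge R_1+R_2+\rho .
\]
Then $(R_1,R_2)\in\mathcal C_s$.
\end{lemma}

\begin{IEEEproof}
Since $\mathcal C_s$ is closed, we may lower each positive rate slightly, so that every hypothesis involving it is strict. Fix an inner code with $N$ large and error probability at most a small $\epsilon>0$. A \emph{frame} consists of $L$ runs of this code. It is \emph{nominal} if all its inner messages are independent and uniform. Limits in the next three steps are for $L\to\infty$.

\emph{Error correction.} The $L$ inner messages of a transmitter $u$ with $R_u>0$ are taken from a coset of a binary linear code. By the Gilbert--Varshamov argument, $\lceil L(1+4\epsilon\ell_u)\rceil$ parity checks suffice to make any two codewords differ in more than $4\epsilon L$ inner messages. For each frame the coset is chosen uniformly and made public. A transmitter with $R_u=0$ sends uniform dummy messages. Independent uniform information words then produce a nominal frame. With probability tending to one, at most $2\epsilon L$ of its runs fail, and all legitimate parties recover the information words. The redundancy per channel use is as small as we wish when $N$ is large and $\epsilon$ is small.

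\emph{Reconciliation.} Let $\Phi$ be the sequence of the $\Phi_{k,i}$ over a frame. With quantized feedback all legitimate parties know $\Phi$. With noisy feedback, Lemma \ref{L1}(b) bounds both $H(\Phi_k^N|Y^N)$ and $H(\Phi_k^N|F_{\bar k}^N)$ by $N\psi(\sqrt2)<3.01N$. In both cases, by the Slepian--Wolf theorem \cite{SW}, an index of $LN\rho$ bits computed from $\Phi$ lets the receiver and transmitter $\bar k$ recover $\Phi$ in a nominal frame, with vanishing error.

\emph{Key extraction.} We use the leftover hash lemma \cite{BBCM,RW} in this form. If $\Pr\{P(\Phi|O)>2^{-x}\}\le\epsilon'$, then a public uniformly random function of $\Phi$ with $y$ output bits is within $\epsilon'+2^{(y-x)/2}$, in total variation, of a uniform string independent of $O$ and of the function.

In a nominal frame, let $O$ consist of the eavesdropper's outputs and the cosets. By the law of large numbers, we may take $\epsilon'\to0$ and $x$ equal to $LH(\Phi_k^N|Z^N)-o(L)$ minus the number of parity checks. Hence each frame $t$ that is nominal yields a key $K_t$ of $LN(R_1+R_2+\rho)$ bits, which is within $\epsilon_L\to0$ of being uniform and independent of $O_t$. Here $O_t$ comprises the eavesdropper's outputs, the cosets and the hash function of frame $t$.

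\emph{Start-up.} Run a number of nominal frames with dummy data. Send their Slepian--Wolf indices by an ordinary channel code, which is possible because $T_k>0$ forces $h_k\neq0$, and count these indices as known to the eavesdropper. Each such frame still yields a key of rate $R_1+R_2>0$. So a time equal to a fixed number of frames suffices to produce a key $K_{-1}$ of full length. Then run a nominal frame $0$ with dummy data.

\emph{Chaining.} In frame $t=1,\dots,t_0$, the payload of transmitter $u$ is $LNR_u$ new message bits. The payload of transmitter $k$ also contains the Slepian--Wolf index of frame $t-1$. The payloads are added modulo 2 to disjoint parts of $K_{t-2}$, and are padded with fresh random bits to form the information words.

Consider first the system in which both transmitters are given the correct keys. Suppose that the following four objects are independent: the messages; the eavesdropper's view through frame $t-2$; the key $K_{t-2}$, which is uniform; and the whole of frame $t-1$, which is nominal. The payloads of frame $t$ depend only on the first and the last of these. By the one-time pad, frame $t$ is nominal and independent of the messages, of that view, and of frame $t-1$ jointly. Now retain only $(O_{t-1},K_{t-1})$ from frame $t-1$. The supposition then holds for $t+1$, up to $\epsilon_L$ in total variation. For $t=1$ it holds up to a vanishing distance, by the start-up.

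By induction, for fixed $t_0$, every frame is asymptotically nominal, and the messages are asymptotically independent of the eavesdropper's whole view in total variation. In particular all decodings succeed with probability tending to one. The actual system agrees with this one until the first decoding error, so it has the same properties. By averaging, we may fix the cosets and the hash functions. Vanishing total variation implies (\ref{weak}) by the continuity bound for conditional entropy, since the number of message bits is linear in the length. Letting $t_0\to\infty$ removes the cost of the start-up.
\end{IEEEproof}

The rest of this appendix proves the following lemma.

\begin{lemma}\label{L3}
For every $(R_1,R_2)\in\mathcal R$ and either $k\in\{1,2\}$, there are inner codes with $T_1\ge[R_1-3.1]^+$, $T_2\ge[R_2-3.1]^+$ and
\[
\liminf\tfrac1NH(\Phi_k^N|Z^N)\ge R_1+R_2-14.25 .
\]
\end{lemma}

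Theorem \ref{T1} follows from the two lemmas. Put $R'_u=[R_u-14.25-\rho]^+$. If both vanish, there is nothing to prove. Otherwise choose $k$ with $R'_k>0$. Then $R'_k+\rho\le T_k$, $R'_{\bar k}\le T_{\bar k}$, and $R'_1+R'_2+\rho\le R_1+R_2-14.25$. So Lemma \ref{L2} applies to $(R'_1,R'_2)$.

\subsection{Choice of the signal layers}

If $\bh=0$, Lemma \ref{L3} is trivial. By symmetry assume $|h_1|\ge|h_2|$ and $h_1\ne0$, so that $C=C_1$. Multiply all signals by $\sqrt6$. In the rest of this appendix the power limits and the variances of $N_1,N_2$ are $6$, and the precision is $\sqrt6\Delta$. The gains and the $\Phi_{k,i}$ are unchanged.

Given $(R_1,R_2)\in\mathcal R$, define
\[
a_1=C-R_2,\qquad a_2=\min\{C_2,\,C-R_1\},\qquad j=a_1+a_2-C=a_2-R_2\ge0,
\]
\[
S=\min\{C,\ S_0,\ S_1+a_2,\ S_2+a_1\}.
\]
From (\ref{region}) we get, for $u=1,2$,
\begin{equation}\label{basic}
a_u\le C_u,\qquad a_u-j\ge R_u,\qquad R_1+R_2\le\kappa+S .
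\end{equation}
We take $T_u=[a_u-j-3.1]^+$. Since $(a_1-j)+(a_2-j)=C-j$,
\begin{equation}\label{Tsum}
T_1+T_2\ge C-j-6.2,\qquad\text{and}\qquad T_1+T_2\le C-j-3.1\ \text{ unless }T_1=T_2=0 .
\end{equation}
Put
\[
J=2^{2j},\qquad \sigma^2=1+\frac{g_1^2}{\gamma_1}+\frac{g_2^2}{\gamma_2},\qquad
\Lambda=\sigma^22^{2(a_1+a_2-S)}=\sigma^2J\gamma_12^{-2S},\qquad
\Omega=\min\Big\{\sigma^2J,\frac{\delta^2}{\|\bh\|^2}\Big\}.
\]
Then $1\le J\le\gamma_2$ and $1\le\sigma^2J\le\Lambda$. The layers are the following independent zero-mean Gaussian variables.
\begin{center}
\begin{tabular}{lll}
layer & role & variance or covariance\\ \hline
$X_0$ & relays the eavesdropper's signal & $1$\\
$\bU=(U_1,U_2)^T$ & cooperation & $\mathbf K=(\mathbf I+\bg\bg^T/\Lambda)^{-1}$\\
$\bV=(V_1,V_2)^T$ & new messages & $\mathrm{diag}(v_1,v_2)$, where $v_u=2^{2a_u}/\gamma_u$\\
$V_3$ & new seed & $J/\gamma_2$\\
$\bA=(A_1,A_2)^T$ & artificial noise & $\bh^T\bA=0$, $\Var(\bg^T\bA)=\Omega$, $E\|\bA\|^2\le1$\\
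$D_1,\ D_2$ & private noise & $w_1=J/\gamma_1$, \ $w_2=1/\gamma_2$
\end{tabular}
\end{center}
Such an $\bA$ exists because a unit vector orthogonal to $\bh$ has squared inner product $\delta^2/\|\bh\|^2$ with $\bg$. The inputs are
\begin{equation}\label{inputs}
X_1=X_0+U_1+V_1+A_1+D_1,\qquad X_2=U_2+V_2+V_3+A_2+D_2 .
\end{equation}
Their covariance matrix is at most $5\mathbf I$. Define
\[
\tilde Y=Y-h_1X_0,\qquad \tilde Z=Z-g_1X_0,\qquad G=\bg^T(\bU+\bV),\qquad
Q=\Big\lfloor G\big/\sqrt{2\pi e\sigma^2J}\Big\rfloor ,
\]
and let $\Sigma$ be the covariance matrix of $(h_1D_1+h_2D_2+N_1,\ g_1D_1+g_2D_2+N_2)$.

\begin{lemma}\label{L4}
These variables satisfy
\begin{align}
&I(\bU,\bV;\tilde Y)+\min\{I(X_0;Y),\,H(Q|\tilde Y)\}\ge C-j-\hl72,\label{e1}\\
&\hd(\tilde Z)+H(Q|\tilde Z)\le\hd_0+\hl(336\Lambda),\label{e2}\\
&\Sigma_{11}\ge J,\qquad \det\Sigma\ge\sigma^2J/2 .\label{e3}
\end{align}
\end{lemma}

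\begin{IEEEproof}
\emph{Proof of (\ref{e1}).} The variable $\tilde Y-\bh^T(\bU+\bV)$ is independent of $(X_0,\bU,\bV)$. Its variance $\nu$ satisfies $6\le\nu\le7+2J\le9J$. Hence
\[
I(\bU,\bV;\tilde Y)+I(X_0;Y)=\hl\frac{\Var Y}{\nu}\ge\hl\frac{\gamma_1}{9J}.
\]
This settles the first term of the minimum, since $\hl(\gamma_1/J)=C-j$.

For the second term, let $Z'$ be $G$ plus independent Gaussian noise of variance $\sigma^2J$, and put $x=\Var(G|\tilde Y)/(\sigma^2J)$. By Lemma \ref{L1}(a),
\[
H(Q|\tilde Y)\ge\hl\max\{1,x\}\ge\hl(1+x)-\tfrac12=I(\bU,\bV;Z'|\tilde Y)-\tfrac12 .
\]
It therefore suffices to show that $I(\bU;\tilde Y,Z'|\bV)\ge\hl\frac{\gamma_1}{36J}$.

If $\|\bg\|^2<\Lambda$, then $\mathbf K\succeq\mathbf I/2$, and already $I(\bU;\tilde Y|\bV)\ge\hl\frac{\gamma_1}{18J}$. If $\|\bg\|^2\ge\Lambda$, then
\[
\Var(Z'|\bV)\ge\bg^T\mathbf K\bg=\frac{\Lambda\|\bg\|^2}{\Lambda+\|\bg\|^2}\ge\frac\Lambda2 .
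\]
The covariance of $\bU$ given $(Z',\bV)$ is
\[
\Big(\mathbf I+\big(\tfrac1\Lambda+\tfrac1{\sigma^2J}\big)\bg\bg^T\Big)^{-1}\succeq\tfrac12(\mathbf I+\bg\bg^T)^{-1}.
\]
Since $1+\bh^T(\mathbf I+\bg\bg^T)^{-1}\bh=2^{2S_0}$, we get $\Var(\tilde Y|Z',\bV)\ge2^{2S_0}/2$. Thus
\[
I(\bU;\tilde Y,Z'|\bV)=\hl\frac{\Var(Z'|\bV)\Var(\tilde Y|Z',\bV)}{\sigma^2J\nu}
\ge\hl\frac{\Lambda2^{2S_0}}{36\sigma^2J^2}\ge\hl\frac{\gamma_1}{36J},
\]
where the last step uses $S\le S_0$.

\emph{Proof of (\ref{e2}).} By (\ref{phi}) and $\delta^2\le2h_1^2g_2^2+2h_2^2g_1^2$,
\[
g_1^22^{2S_1}\le g_1^2+\gamma_1+\frac{\delta^2}{\gamma_2}
\le\gamma_1+3g_1^2+\frac{2\gamma_1g_2^2}{\gamma_2}\le3\gamma_1\sigma^2 .
\]
Since $S\le S_1+a_2$, this gives $g_1^2v_1\le3\sigma^22^{2(a_1-S_1)}\le3\Lambda$. In the same way $g_2^2v_2\le3\Lambda$. Also $\bg^T\mathbf K\bg\le\Lambda$, so $\Var G\le7\Lambda$. Next,
\[
\Var(\tilde Z-G)=\Omega+\frac{Jg_1^2}{\gamma_1}+\frac{(J+1)g_2^2}{\gamma_2}+6\le7\sigma^2J .
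\]
As $G$ and $\tilde Z-G$ are independent, $\Var\tilde Z\le14\Lambda$. By Lemma \ref{L1}(b),
\[
H(Q|\tilde Z)\le\psi\big(\sqrt{7/(2\pi e)}\big)<\hl24 .
\]
These two bounds give (\ref{e2}).

\emph{Proof of (\ref{e3}).} As $w_1\le1$, we have $\Sigma_{11}\ge w_1+h_1^2w_1=J$. Moreover,
\[
\det\Sigma=36+6w_1(h_1^2+g_1^2)+6w_2(h_2^2+g_2^2)+w_1w_2\delta^2 .
\]
Using $h_1^2g_2^2\le2\delta^2+2h_2^2g_1^2$, we obtain
\[
\sigma^2J=w_1(\gamma_1+g_1^2+w_2\gamma_1g_2^2)
\le w_1(1+h_1^2+3g_1^2+w_2g_2^2+2w_2\delta^2)\le2\det\Sigma ,
\]
as required.
\end{IEEEproof}

\subsection{The inner code}

The code has $B+2$ blocks of length $n$, so $N=(B+2)n$. For $1\le b\le B$, block $b$ carries a message pair $m_b=(m_{1,b},m_{2,b})$ with rates $(T_1,T_2)$. It also carries a uniform seed $\mu_b$ of rate $r$, drawn privately by transmitter 2. For $b\in\{0,B+1,B+2\}$, both $m_b$ and $\mu_b$ are fixed. For a small $\epsilon>0$ we take
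\begin{equation}\label{rdef}
r=[r^*-\epsilon]^+,\qquad
r^*=\hl\min\Big\{\frac{3J}{49},\ 1+\frac{\Omega\Sigma_{11}}{\det\Sigma}\Big\},\qquad
r_0=[I(X_0;Y)-\epsilon]^+ .
\end{equation}
An index of rate zero takes one value and needs no decoding.

\emph{Construction of the code-books:} Independently for each block, draw independent codewords
\[
x_0^n(s),\quad \mathbf u^n(m'),\quad v_1^n(m_1|m'),\quad v_2^n(m_2|m'),\quad v_3^n(\mu),\quad \mathbf a^n(\mu'),
\]
each i.i.d. with the law of its layer. Here $m'$ ranges over message pairs, $\mu$ and $\mu'$ range over seeds, and $s$ has rate $r_0$. For each block also draw a uniformly random map $f_b$ from $\mathbb Z^n$ to the values of $s$. Let $\mathcal B$ denote all code-books and maps.

\emph{Encoding scheme:} In block $b$ the inputs are formed by (\ref{inputs}) from fresh private noises and the codewords
\[
x_0^n(s_{b-1}),\quad \mathbf u^n(m_{b-1}),\quad v_1^n(m_{1,b}|m_{b-1}),\quad v_2^n(m_{2,b}|m_{b-1}),\quad v_3^n(\mu_b),\quad \mathbf a^n(\mu_{b-1}).
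\]
Let $q_b\in\mathbb Z^n$ be the sequence of values of $Q$ in block $b$. It is determined by $(m_{b-1},m_b)$ and $\mathcal B$. The relay index is $s_b=f_b(q_b)$, and $s_0$ is fixed. A transmitter whose block would have energy above $6n$ sends zeros instead.

We first analyze the \emph{ideal system}, in which the transmitters use the true previous indices and never send zeros instead. In it the codewords sent in block $b$ are i.i.d. with the single-letter law, because their indices are independent of that block's code-books.

After block $b$, transmitter 2 decodes $m_{1,b}$, and transmitter 1 decodes $m_{2,b}$ and then $\mu_b$. Each knows its own signals and the layers $X_0,\bU,\bA$, and treats the undecoded layers as noise. Suppose for a moment that they observed $Y$. In the three steps the noise variances would be at most $7J$, $8J$ and $7$. The total variances would be at least $2^{2a_1}$, $2^{2a_2}$ and $J$, since $1+h_u^2v\ge\gamma_uv$ for $v\le1$. The mutual informations would thus be at least
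\begin{equation}\label{txrates}
a_1-j-\hl7,\qquad a_2-j-\hl8,\qquad j-\hl7 .
\end{equation}
Using the feedback in place of $Y$ lowers each by at most $\eta$. Indeed, noisy feedback at most doubles the noise variance. With quantized feedback $F$, the loss is at most
\[
\hd(Y|F)-\hd(Y|F,X_1,X_2)\le\log(\sqrt6\Delta)-\hd(N_1)+H(F|X_1,X_2)\le-\kappa+\psi(1/\Delta)\le\eta .
\]
Whenever $T_1$, $T_2$ or $r$ is positive, it is strictly below its bound in (\ref{txrates}) minus $\eta$. So the transmitters decode with vanishing error as $n\to\infty$.

\emph{Decoding scheme for the receiver:} The receiver decodes $s_{b-1}$ from block $b$, treating all other layers as noise. This succeeds by the choice of $r_0$. He subtracts the relay layer and obtains $\tilde y_b$. He then decodes backward, for $b=B+1,\dots,2$. Given $m_b$, each candidate for $m_{b-1}$ determines codewords $(\mathbf u^n,\mathbf v^n)$ and a quantized sequence $q$. The candidate is accepted if
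\[
\log\frac{p(\tilde y_b|\mathbf u^n,\mathbf v^n)}{p(\tilde y_b)}\ge n(I_1-\epsilon),\qquad
-\log P(q|\tilde y_b)\ge n(H_1-\epsilon),\qquad f_b(q)=s_b .
\]
Here $I_1=I(\bU,\bV;\tilde Y)$, $H_1=H(Q|\tilde Y)$, and $p,P$ are the product laws. The true candidate passes with probability tending to one.

The codewords of a false candidate are independent of $(\tilde y_b,q_b)$. On the set defined by the first test, their law is at most $2^{-n(I_1-\epsilon)}$ times the posterior law given $\tilde y_b$. So a false candidate passes with $q\ne q_b$ with probability at most $2^{-n(I_1+r_0-\epsilon)}$, because $f_b$ is random. It passes with $q=q_b$ with probability at most $2^{-n(I_1+H_1-2\epsilon)}$, by the second test. Since $\hl72<3.1$, (\ref{Tsum}) and (\ref{e1}) show that the union bound over candidates tends to zero for small $\epsilon$.

\emph{Equivocation analysis (1): the joint entropy of the two outputs.} An observer of $(Y^N,Z^N)$ can decode all messages as above. He can then decode the seeds backward. Knowing $\mu_b$, he subtracts every codeword of block $b$ except $\mathbf a^n(\mu_{b-1})$. What remains is $(0,\bg^T\bA)$ in Gaussian noise of covariance $\Sigma$. This channel has mutual information $\hl(1+\Omega\Sigma_{11}/\det\Sigma)$, so (\ref{rdef}) lets him decode $\mu_{b-1}$. Given $\mathcal B$, the messages and the seeds, only the noise of covariance $\Sigma$ is unknown. By Fano's inequality,
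\begin{equation}\label{joint}
\tfrac1N\hd(Y^N,Z^N|\mathcal B)\ge\tfrac B{B+2}(T_1+T_2+r)+2\hd_0+\hl\det\Sigma-o(1).
\end{equation}

\emph{Equivocation analysis (2): the entropy at the eavesdropper.} Let $Z_{(b)}$ and $\tilde Z_{(b)}$ be the sequences of $Z$ and $\tilde Z$ in block $b$, and write $s^{b}=(s_0,\dots,s_b)$. Adjoining discrete variables cannot decrease entropy. Applying the chain rule in temporal order gives
\[
\hd(Z^N|\mathcal B)\le\sum_{b=1}^{B+2}\hd(Z_{(b)}|Z_{(1)},\dots,Z_{(b-1)},s^{b-1},\mathcal B)
+\sum_{b=1}^{B+1}H(s_b|Z_{(1)},\dots,Z_{(b)},s^{b-1},\mathcal B).
\]
Given $s_{b-1}$ and $\mathcal B$, the sequence $Z_{(b)}$ is a known translate of $\tilde Z_{(b)}$, and $s_b$ is a function of $q_b$. So each term of the first sum is at most $n\hd(\tilde Z)$, and each term of the second is at most $nH(Q|\tilde Z)$. We also have the direct bound $\Var Z\le6+5\|\bg\|^2$. By (\ref{e2}),
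\begin{equation}\label{eve}
\tfrac1N\hd(Z^N|\mathcal B)\le\hd_0+\hl\Gamma,\qquad
\Gamma=\min\{336\Lambda,\ 6(1+\|\bg\|^2)\}.
\end{equation}

\emph{Equivocation analysis (3): the entropy of the feedback.} In the ideal system the feedback noises are independent of $(Y^N,Z^N,\mathcal B)$. So for both kinds of feedback, Lemma \ref{L1}(a) gives
\[
H(\Phi_k^N|Z^N,\mathcal B)\ge\hd(Y^N|Z^N,\mathcal B)-N\log(\sqrt6\Delta).
\]
Combine this with (\ref{Tsum}), (\ref{joint}) and (\ref{eve}). Up to terms that vanish as $n\to\infty$, $B\to\infty$ and $\epsilon\to0$,
\begin{equation}\label{key}
\tfrac1NH(\Phi_k^N|Z^N,\mathcal B)\ge\kappa-6.2+\hl\frac{\gamma_12^{2r^*}\det\Sigma}{6J\Gamma}.
\end{equation}
By (\ref{e3}), (\ref{rdef}) and the definition of $\Omega$,
\[
2^{2r^*}\det\Sigma\ge\min\Big\{\frac{3\sigma^2J^2}{98},\ J\Big(\frac{\sigma^2}2+\frac{\delta^2}{\|\bh\|^2}\Big)\Big\}.
\]
If the first term is the smaller, use $\Gamma\le336\Lambda$. The fraction in (\ref{key}) is then at least
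\[
\frac{\gamma_1\sigma^2J}{65856\Lambda}=\frac{2^{2S}}{65856}.
\]
Otherwise use $\Gamma\le6(1+\|\bg\|^2)$. Since $\gamma_1\sigma^2\ge\gamma_1+\|\bg\|^2$ and $2\gamma_1\ge1+\|\bh\|^2$, the fraction is at least
\[
\frac{1+\|\bh\|^2+\|\bg\|^2+\delta^2}{144(1+\|\bg\|^2)}=\frac{2^{2S_0}}{144}\ge\frac{2^{2S}}{144}.
\]
Now $\hl65856<8.01$. In both cases, by (\ref{basic}), the right side of (\ref{key}) is at least
\[
\kappa+S-14.21\ge R_1+R_2-14.21 .
\]

\emph{From the ideal system to a fixed code:} Run the actual and the ideal system with the same randomness. They coincide unless some decoding fails or some block has energy above $6n$. This failure event has vanishing probability, since the input variances are at most $5$. Call a realization of $\mathcal B$ good if its conditional failure probability is at most the square root of the average. Let $\mathcal E$ be the event that $\mathcal B$ is not good or a failure occurs. Then $\pi_n=\Pr(\mathcal E)\to0$.

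The entropy $H(\Phi_k^N|Z^N,\mathcal B,\mathcal E^c)$ is the same in the two systems. In the ideal system,
\[
(1-\pi_n)H(\Phi_k^N|Z^N,\mathcal B,\mathcal E^c)\ge H(\Phi_k^N|Z^N,\mathcal B)-1-\pi_nH(\Phi_k^N|\mathcal E).
\]
There $E[\Phi_{k,i}^2]\le c^2$ for some $c$ independent of $n$. By Lemma \ref{L1}(b), the last term has magnitude at most $N\pi_n\psi(c/\sqrt{\pi_n})=o(N)$. The left side is at most the supremum, over good realizations of $\mathcal B$, of $H(\Phi_k^N|Z^N)$ in the actual system. Hence some good realization satisfies (\ref{key}), up to vanishing terms, in the actual system. A diagonal sequence with $B\to\infty$ and $\epsilon\to0$ proves Lemma \ref{L3}, and with it Theorem \ref{T1}.

\section{Proof of Theorem \ref{T2}}\label{appB}

We return to the normalization (\ref{model}). Take codes achieving $(R_1,R_2)$. Let $M_k$ consist of $W_k$ and the private randomness of transmitter $k$, and write $M=(M_1,M_2)$ and $F=(F_1^N,F_2^N)$.

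\emph{Step 1: the contribution of the feedback.} This step follows the idea of \cite{AFJK}. Fano's inequality and (\ref{weak}) give
\[
N(R_1+R_2)-o(N)\le I(M,F;Y^N|Z^N)=\hd(Y^N|Z^N)-\hd(Y^N|M,F).
\]
The equality holds because $(M,F)$ determines the inputs and $N_2^N$ is independent of $(M,F,Y^N)$. For quantized feedback, Lemma \ref{L1}(b) gives
\[
\hd(Y^N|M,F)=\hd(Y^N|M)-H(F|M)\ge N\hd_0-N\psi(1/\Delta)\ge N(\log\Delta-\eta).
\]
For noisy feedback, knowing $(M,F)$ is equivalent to knowing $M$ and all $N_{1,i}+\Delta N'_{k,i}$. Hence
\[
\hd(Y^N|M,F)=\frac N2\log\frac{2\pi e\Delta^2}{2+\Delta^2}\ge N\log\Delta .
\]
Since $\hd_0-\log\Delta=\kappa$, in both cases
\begin{equation}\label{c1}
R_1+R_2\le\kappa+\eta+\tfrac1N\hd(Y^N|Z^N)-\hd_0+o(1).
\end{equation}

\emph{Step 2: a second-moment bound.} Minimizing a quadratic in $\lambda$ shows that
\[
2^{2\phi(v_1,v_2)}=\min_\lambda\big[1+\lambda^2+v_1(h_1-\lambda g_1)^2+v_2(h_2-\lambda g_2)^2\big].
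\]
Let $\boldsymbol\xi_i=(\xi_{1,i},\xi_{2,i})^T$ be independent of $(N_{1,i},N_{2,i})$, with $\frac1N\sum_iE[\xi_{k,i}^2]\le v_k$. The two components may be correlated. For the minimizing $\lambda$, the inequality $(x+y)^2\le2x^2+2y^2$ shows that $(\bh-\lambda\bg)^T\boldsymbol\xi_i+N_{1,i}-\lambda N_{2,i}$ has average second moment at most $2\cdot2^{2\phi(v_1,v_2)}$. By the Gaussian entropy bound and Jensen's inequality,
\begin{equation}\label{c2}
\frac1N\sum_i\hd(\bh^T\boldsymbol\xi_i+N_{1,i}\,|\,\bg^T\boldsymbol\xi_i+N_{2,i})\le\hd_0+\phi(v_1,v_2)+\tfrac12 .
\end{equation}
Taking $\xi_{k,i}=X_{k,i}$ and using (\ref{c1}) gives
\begin{equation}\label{c3}
R_1+R_2\le\kappa+S_0+\eta+\tfrac12 .
\end{equation}

\emph{Step 3: the new randomness of transmitter 2.} Let $\Theta_k$ be $M_k$ together with the noise sequence of feedback link $k$, if there is one. Then $\Theta_1,\Theta_2,N_1^N,N_2^N$ are independent, and $X_{k,i}$ is a function of $(\Theta_k,Y^{i-1})$. The Gaussian entropy bound gives
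\[
I(\Theta_k;Y^N|\Theta_{\bar k})\le NC_k,\qquad
I(\Theta_1,\Theta_2;Y^N)\le\frac N2\log\big(1+(|h_1|+|h_2|)^2\big)\le N(C+1).
\]
By Fano's inequality,
\begin{equation}\label{c4}
R_1\le C_1,\qquad R_2\le C_2,\qquad R_1+R_2\le C+1 .
\end{equation}
Put $\theta=\frac1NI(\Theta_2;Y^N|\Theta_1)$. Since $NR_1\le I(\Theta_1;Y^N)+o(N)$, we also have
\begin{equation}\label{c5}
\theta\le\min\{C_2,\ C+1-R_1\}+o(1).
\end{equation}

Introduce an auxiliary output $Y'_i=h_2X_{2,i}+N_{3,i}$, with new independent $\mathcal N(0,1)$ noises. It is not fed back. As $X_{2,i}$ is a function of $(\Theta_2,Y^{i-1})$,
\begin{align}
\sum_i\big[\hd(Y'_i|Y'^{\,i-1},Y^{i-1})-\hd_0\big]
&=\sum_iI(\Theta_2;Y'_i|Y'^{\,i-1},Y^{i-1})\nonumber\\
&\le I(\Theta_2;Y'^N,Y^N)\nonumber\\
&\overset{(a)}\le I(\Theta_2;Y'^N,Y^N|\Theta_1)\nonumber\\
&=N\theta+\hd(Y'^N|Y^N,\Theta_1)-N\hd_0\nonumber\\
&\overset{(b)}\le N(\theta+\tfrac12).\label{c6}
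\end{align}
Here (a) uses the independence of $\Theta_1$ and $\Theta_2$. For (b), note that $(Y^N,\Theta_1)$ determines $Y_i-h_1X_{1,i}$, which differs from $Y'_i$ by a Gaussian variable of variance $2$.

\emph{Step 4: the weighted bounds.} Conditioning further on the inputs shows that $\hd(Y'^N|Y^N,Z^N)\ge N\hd_0$. Expanding in the order $Y'_1,Y_1,Y'_2,Y_2,\dots$ gives
\begin{align*}
\hd(Y^N|Z^N)&\le\hd(Y'^N,Y^N|Z^N)-N\hd_0\\
&\le\sum_i\big[\hd(Y'_i|Y'^{\,i-1},Y^{i-1})-\hd_0\big]+\sum_i\hd(Y_i|Y'_i,Z_i).
\end{align*}
The first sum is bounded by (\ref{c6}). For the second, take
\[
\xi_{1,i}=X_{1,i},\qquad
\xi_{2,i}=X_{2,i}-\frac{h_2Y'_i}{\gamma_2}=\frac{X_{2,i}-h_2N_{3,i}}{\gamma_2}.
\]
The average second moment of $\xi_{2,i}$ is at most $1/\gamma_2$. Given $Y'_i$, the pair $(Y_i,Z_i)$ is a translate of $(\bh^T\boldsymbol\xi_i+N_{1,i},\ \bg^T\boldsymbol\xi_i+N_{2,i})$. By (\ref{c2}), the second sum is at most $N(\hd_0+S_1+\frac12)$. With (\ref{c1}) and (\ref{c5}) we conclude that
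\begin{equation}\label{c7}
R_1+R_2\le\kappa+S_1+\eta+1+\min\{C_2,\ C+1-R_1\}.
\end{equation}
The same bound holds with the indices 1 and 2 exchanged.

By (\ref{c3}), (\ref{c4}) and (\ref{c7}), the pair $(R_1,R_2)$ satisfies the two single-rate constraints of (\ref{region}), and it violates each other constraint by at most $2+\eta<2.65$. Replace each $R_k$ by $[R_k-2.65]^+$. If both become zero, the new pair lies in $\mathcal R$. Otherwise one rate drops by $2.65$, and the left side of every constraint involving both rates drops by at least that much. This proves Theorem \ref{T2}.

\end{document}
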